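# A One-Line Proof of Exactness for the MPEC Penalty in Binary Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan and Ghanem reformulate a binary program as a biconvex problem with one bilinear constraint. Their main theorem states that penalizing this constraint preserves the local and global minima once the penalty exceeds twice the Lipschitz constant of the objective. We prove exactness by one chain of inequalities, obtained by completing a square and choosing a suitable rounding. The chain covers every case reached by the original argument. It also covers every polytope with binary vertices, for which that argument can fail and later work proceeds case by case. In its printed generality the theorem is false, both globally and locally, and we give counterexamples. We determine the correct global threshold for every convex constraint set. For quadratic objectives on polytopes with binary vertices, which include all five applications of the original paper, we prove the entire statement with the original threshold.

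## 1 Introduction

We consider the binary program

$$\min_x\ f(x),\quad \text{s.t. } x\in B\triangleq\{-1,1\}^n\cap\Omega, \tag{1}$$

where $\Omega$ is convex and $B\ne\emptyset$. The function $f$ is $L$-Lipschitz on $[-1,1]^n$ in the Euclidean norm, with $L>0$. Put

$$K\triangleq[-1,1]^n\cap\Omega,\qquad D\triangleq\{(x,v)\mid x\in K,\ \|v\|_2^2\le n\},\qquad r(x,v)\triangleq n-x^Tv.$$

Yuan and Ghanem [1], [2] replace (1) by the mathematical program with equilibrium constraints (MPEC)

$$\min_{(x,v)\in D}\ f(x),\quad\text{s.t. } r(x,v)=0, \tag{2}$$

and then by the penalty problem

$$\min_{(x,v)\in D}\ \mathcal J_\rho(x,v)\triangleq f(x)+\rho\,r(x,v). \tag{3}$$

Their main result [1, Theorem 1] makes three assertions for convex $f$ and $\rho>2L$.

- **(G)** Problems (2) and (3) have the same global minimizers.
- **(L1)** Every local minimizer of (2) is a local minimizer of (3).
- **(L2)** Every local minimizer of (3) is a local minimizer of (2).

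This statement cannot be proved without qualification. Assertion (G) can fail when $\Omega$ is an interval, and (L2) can fail even when $\Omega=\mathbb R^n$. The original proof compares a minimizer $x$ with $\operatorname{sign}(x)$, which requires both that $\operatorname{sign}(x)\in\Omega$ and that the minimizer be global. What it supports is therefore (G) for constraint sets preserved by taking signs.

We make three contributions. **(a)** We give a one-line argument that proves (L1) for every $\Omega$, and proves (G) both when signs are feasible and when $K=\operatorname{conv}B$. It does not use convexity of $f$, and it allows $\rho=2L$, the value at which the penalty algorithm of [1] caps its parameter. **(b)** We prove (L2) in an explicit neighborhood of the feasible set of (2) for every convex $\Omega$. We prove it everywhere when $f$ is quadratic and $K=\operatorname{conv}B$. These results extend to the augmented Lagrangian. **(c)** We show that restrictions are unavoidable, and we identify exactly the sets $\Omega$ for which (G) holds as printed.

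Section 2 reviews earlier proofs and Section 3 gives ours. Section 4 contains comparisons and extensions, Section 5 contains applications and counterexamples, and Section 6 concludes. We write $\operatorname{conv}$ for the convex hull and $\operatorname{dist}$ for the Euclidean distance. The sign of $0$ may be taken to be either $1$ or $-1$.

## 2 Related Work

Exactness of continuous penalties for binary constraints is usually proved in one of two ways.

The first is concavity, which goes back to Raghavachari [3]. When $f$ is smooth, subtracting a large multiple of $\|x\|_2^2$ makes the objective strictly concave and pushes its minimizers to extreme points. Shao et al. [6, Theorem 2] and Liu et al. [7] obtain global and local results of this type for the negative square penalty. Shao et al. also use $f(u)=|u|$ to show that the local result fails without smoothness [6, Fact 3]. Our Theorem 2(ii) and Example 2 adapt these two ideas to the bilinear penalty.

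The second is to prove an error bound, meaning that the penalty dominates the distance to the feasible set, and then apply the exact penalty principle [4], [5]. The proof in [1] is of this kind. It bounds the quotient $(n-\sqrt n\|x\|_2)/\|\operatorname{sign}(x)-x\|_2$ from below by a symmetry reduction and a study of a scalar function. For the negative square penalty, Lipschitz objectives on the cube are treated in [6, Theorem 1]. The simplest treatment we know is that of Liu et al. [7, Section 4], continued in [8]. They prove separate error bounds for the cube, unit vectors, selection vectors, partial permutation matrices and assignment matrices. Other exact penalties on the cube appear in [10], [11].

Our proof is of the second kind. When $\Omega=\mathbb R^n$, it reduces to the sign-rounding estimate of [7] combined with a completed square, and we claim no new idea in that case. The simplification lies in the treatment of $\Omega$. We use the fact that a point $x$ in the convex hull of a finite set satisfies $s^Tx\ge x^Tx$ for some member $s$ of that set. This is the ball-covering observation of Elekes [9]. In the Euclidean norm it gives the square-root bound $\|s-x\|_2\le(n-\|x\|_2^2)^{1/2}$ (cf. [7]), which is too weak for exactness. In the $\ell_1$ norm it gives the linear bound that is needed.

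## 3 Proposed Proof

Lemma 1 and Theorem 1 form the complete replacement for the proof in [1]. Theorem 2 treats the local converse, and Theorem 3 treats the augmented Lagrangian.

### 3.1 Equivalent Reformulation

**Lemma 1. Completing the Square.** *Let $(x,v)\in D$. Either $x=v\in B$ and $r(x,v)=0$, or $2r(x,v)>n-x^Tx\ge0$.*

*Proof.* All three terms on the right of

$$2r(x,v)=(n-\|x\|_2^2)+(n-\|v\|_2^2)+\|x-v\|_2^2$$

are nonnegative. If the last two vanish, then $x=v$ and $\|x\|_2^2=n$, so $x\in B$ and $r(x,v)=0$. ∎

Thus the feasible set of (2) is $\{(s,s)\mid s\in B\}$. This set is finite, so each of its points is a local minimizer of (2).

### 3.2 Exact Penalty Function

Call $s\in\{-1,1\}^n$ a *rounding* of $x\in[-1,1]^n$ if $s^Tx\ge x^Tx$. We use the following condition.

**(R)** *Every $x\in K$ has a rounding in $B$.*

It holds in each of the following cases.

**(a) Feasible signs.** The vector $\operatorname{sign}(x)$ is a rounding of $x$, because $|x_i|\ge x_i^2$. So (R) holds if $\operatorname{sign}(x)\in\Omega$ for all $x\in K$.

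**(b) Binary vertices.** If $K=\operatorname{conv}B$, the linear function $y\mapsto y^Tx$ attains its maximum over $K$ at some $s\in B$. For $x\in K$ this gives $s^Tx\ge x^Tx$.

**Theorem 1. Exactness of the Penalty.** *Let $\rho\ge2L$.*

*(i) For every $\Omega$, each feasible point of (2) is a strict local minimizer of (3).*

*(ii) Under (R), problems (2) and (3) have the same global minimizers and the same optimal value.*

*Proof.* Let $(x,v)\in D$ be infeasible for (2), and let $s\in B$ be a rounding of $x$. Then

$$\boxed{\ \mathcal J_\rho(x,v)>f(x)+L(n-x^Tx)\ge f(x)+L(n-s^Tx)=f(x)+L\|s-x\|_1\ge f(s).\ } \tag{4}$$

The four steps use, in order, Lemma 1, the definition of a rounding, the identity $|s_i-x_i|=1-s_ix_i$, and Lipschitz continuity with $\|\cdot\|_2\le\|\cdot\|_1$. Note that $f(s)=\mathcal J_\rho(s,s)$.

(i) Fix $s\in B$. Any $(x,v)\ne(s,s)$ in $D$ with $\|x-s\|_\infty<1$ is infeasible for (2) and has $\operatorname{sign}(x)=s$, so (4) applies.

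(ii) By (R) and (4), every infeasible pair is strictly worse than one of the finitely many feasible pairs, and on those $\mathcal J_\rho=f$. ∎

We now turn to (L2), which the argument of [1] does not address.

**Theorem 2. The Local Converse.** *Let $\rho\ge2L$, and let $(x,v)$ be a local minimizer of (3). Then $x=v\in B$ in each of the following cases.*

*(i) Some $s\in B$ satisfies $s_iv_i>L/\rho$ for all $i$. This holds in particular if $\|v-s\|_\infty<1/2$.*

*(ii) $K=\operatorname{conv}B$, and $f$ is twice continuously differentiable with $\nabla^2f\prec\frac34\rho I$ on $K$. Every quadratic $f$ that is $L$-Lipschitz on the cube meets this Hessian condition.*

*Proof.* If $x\ne0$, then $v$ locally maximizes a nonzero linear function on a ball, so

$$v=\sqrt n\,x/\|x\|_2. \tag{5}$$

It therefore suffices to show that $x\in B$.

(i) If $x\ne s$, then

$$\rho\,v^T(s-x)=\rho\sum_i s_iv_i\,|s_i-x_i|>L\|s-x\|_2.$$

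Keep $v$ fixed and replace $x$ by $x+t(s-x)\in K$, where $0<t\le1$. The penalty term falls by more than $f$ can rise, contradicting local minimality. Hence $x=s$.

(ii) Suppose $x\notin B$. Then $x$ is not an extreme point of $K$, so there is a unit vector $d$ with $x+td\in K$ for all small $|t|$. Stationarity in $t$, with $v$ fixed, gives

$$\nabla f(x)^Td=\rho\,v^Td,\qquad\text{and hence}\qquad |v^Td|\le L/\rho\le\tfrac12. \tag{6}$$

If $x=0$, then $\mathcal J_\rho(0,\cdot)$ is constant, so every $(0,w)\in D$ with $w$ near $v$ is also a local minimizer. By (6), all these $w$ lie in one hyperplane, which is impossible. Thus $x\ne0$.

Pair each $x+td$ with the vector assigned to it by (5). This gives a curve in $D$ through $(x,v)$, along which $r$ equals $R(t)=n-\sqrt n\|x+td\|_2$. We have

$$R'(0)=-v^Td,\qquad R''(0)=-\frac{\sqrt n}{\|x\|_2}\Big(1-\frac{(v^Td)^2}{n}\Big)\le-\frac34. \tag{7}$$

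The second derivative of $\mathcal J_\rho$ along the curve at $t=0$ is at most $d^T\nabla^2f(x)d-\frac34\rho<0$, a contradiction.

Finally, let $f$ be quadratic with Hessian $A$. For any unit vector $u$, both $u$ and $-u$ lie in the cube. Hence $2\|Au\|_2=\|\nabla f(u)-\nabla f(-u)\|_2\le2L$, and $A\preceq LI\prec\frac34\rho I$. ∎

### 3.3 Augmented Lagrangian Function

The second exactness result of Yuan and Ghanem [1, Theorem 3] concerns $\mathcal L\triangleq\mathcal J_\rho+\frac\alpha2r^2$.

**Theorem 3. Exactness of the Augmented Lagrangian.** *For every $\alpha\ge0$, Theorems 1 and 2 hold with $\mathcal L$ in place of $\mathcal J_\rho$.*

*Proof.* We have $\mathcal L\ge\mathcal J_\rho$, with equality on the feasible set of (2), so Theorem 1 carries over. The added term is nondecreasing in $r\ge0$. Hence (5) remains valid, and so does the proof of Theorem 2(i), whose move lowers $r$.

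For Theorem 2(ii), suppose $x\notin B$ and write $r=r(x,v)$. Relation (6) holds with $\rho+\alpha r$ in place of $\rho$. At $x=0$ this coefficient does not depend on $v$. So, as before, $x\ne0$, $|v^Td|\le\frac12$, and (7) holds.

We claim that $r\ge\frac38$. Otherwise a rounding $s\in B$ satisfies $\|s-x\|_1\le n-x^Tx<\frac34$. This gives $s_ix_i>0$ and $x_i^2>\frac14$ for all $i$. By (5), $s_iv_i\ge s_ix_i>\frac12$, and case (i) gives $x\in B$, a contradiction.

The second derivative of $\mathcal L$ along the curve is therefore

$$d^T\nabla^2f(x)d+(\rho+\alpha r)R''(0)+\alpha R'(0)^2\le d^T\nabla^2f(x)d-\tfrac34\rho-\tfrac9{32}\alpha+\tfrac14\alpha<0.$$

This contradicts local minimality. ∎

## 4 Discussions

**The present proof vs. the original.** Lemma 1 and the chain (4) replace Lemmas 1–3 of [1] and both halves of the proof of its Theorem 1. The variable $v$ is never eliminated, no quotient is minimized, and $x=0$ needs no separate treatment.

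**Extension to zero-one constraints.** Let $V\subseteq\{0,1\}^n$ and $y\in\operatorname{conv}V$. The middle of (4) states that $\|s-x\|_1\le n-x^Tx$. Substituting $x=2y-\mathbf 1$ gives

$$\min_{z\in V}\|z-y\|_1\le2\sum_i y_i(1-y_i).$$

If every member of $V$ has exactly $k$ ones, the right side is $2(k-\|y\|_2^2)$. So the same line gives an error bound on the convex hull, with constant $2$, for the unit vectors, selection vectors, partial permutation matrices and assignment matrices treated separately in [7]. No rounding procedure has to be designed for any of them.

**Extension to arbitrary convex constraints.** Without (R), the threshold depends on $\Omega$. Define

$$\kappa\triangleq\sup\{\operatorname{dist}(x,B)/r(x,v)\mid(x,v)\in D,\ r(x,v)>0\}.$$

The first part of the next theorem is the standard exact penalty principle [4], [5].

**Theorem 4. The Threshold for a General Constraint Set.**

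*(i) If $\rho>\kappa L$, then (G) holds for every $L$-Lipschitz $f$.*

*(ii) If $0<\rho<\kappa L$, then (G) fails for some convex $L$-Lipschitz $f$.*

*(iii) If $\Omega$ is closed, then $\kappa<\infty$.*

*Proof.* (i) If $r(x,v)>0$ and $s\in B$ is nearest to $x$, then $\mathcal J_\rho(x,v)>f(x)+L\|s-x\|_2\ge f(s)$. Conclude as in Theorem 1(ii).

(ii) Choose $(x,v)\in D$ with $\rho\,r(x,v)<L\operatorname{dist}(x,B)$, and let $f(y)=L\|y-x\|_2$. Then $\mathcal J_\rho(x,v)<\min_Bf$, so no solution of (2) solves (3).

(iii) Since $K$ is compact, there is $\delta>0$ such that every sign vector outside $\Omega$ has $\ell_1$ distance at least $\delta$ from $K$. For $s=\operatorname{sign}(x)$ we have $\|s-x\|_1\le n-x^Tx\le2r(x,v)$. If $s\in B$, the quotient defining $\kappa$ is at most $2$. Otherwise $r(x,v)\ge\delta/2$ and $\operatorname{dist}(x,B)\le2\sqrt n$, so it is at most $4\sqrt n/\delta$. ∎

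Consequently, (G) holds as printed, for all convex $f$ and all $\rho>2L$, exactly for the sets $\Omega$ with $\kappa\le2$.

## 5 Applications and Counterexamples

### 5.1 The Five Applications

The experiments in [1] concern graph bisection, constrained image segmentation, dense subgraph discovery, modularity clustering and Markov random fields. Each objective is quadratic. In zero-one variables, the side constraints, when present, are equations $\sum_{i\in I}y_i=k_I$ with integer right sides and pairwise disjoint index sets $I$.

A fractional coordinate outside all these sets can be moved in both directions. A fractional coordinate in a set $I$ is accompanied by a second one in $I$, and mass can be exchanged between the two in both directions. Hence every extreme point is binary, and $K=\operatorname{conv}B$. By Theorems 1–3, assertions (G), (L1) and (L2) hold in all five applications for $\rho\ge2L$, for both $\mathcal J_\rho$ and $\mathcal L$.

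Taking signs does not suffice here. The point $(1,-\frac13,-\frac13,-\frac13)$ satisfies the bisection constraint $\mathbf 1^Tx=0$, but its sign vector does not.

### 5.2 Limits of the Printed Statement

**Example 1. Failure of (G).** Fix any $\rho>0$ and put $\varepsilon=1/(1+\rho)$. Take $n=1$, $\Omega=[-1,1-\varepsilon]$ and $f(x)=-x$, so that $L=1$. The only feasible point of (2) is $(-1,-1)$, with value $1$. However,

$$\mathcal J_\rho(1-\varepsilon,1)=-1+\varepsilon+\rho\varepsilon=0.$$

Thus no threshold depending only on $L$ and $n$ works for all closed convex $\Omega$.

**Example 2. Failure of (L2), and sharpness.** Take $n\ge2$, $\Omega=\mathbb R^n$, $a\in[0,1)$ and $f(y)=L|y_1-a|$. Let $x=(a,1,\dots,1)$, and define $v$ by (5). Consider any $(y,w)\in D$ with $|w_1|\le L/\rho$ and $w_2,\dots,w_n\ge0$. Since $x^Tw\le x^Tv$,

$$y^Tw-x^Tv\le(y-x)^Tw\le(L/\rho)\,|y_1-a|,$$

and so $\mathcal J_\rho(y,w)\ge\mathcal J_\rho(x,v)$. The non-binary pair $(x,v)$ is therefore a local minimizer whenever $v_1<L/\rho$. For $a=0$, this refutes (L2) for every $\rho>0$. As $a$ varies, $v_1$ takes every value in $[0,1)$, so the bound $L/\rho$ in Theorem 2(i) cannot be lowered.

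For $a=0$, every binary point has value $L$, whereas

$$\mathcal J_\rho(x,v)=\rho\big(n-\sqrt{n^2-n}\big)=\frac{\rho}{1+\sqrt{1-1/n}}.$$

Hence (G) fails when $\rho<(1+\sqrt{1-1/n})L$. The constant $2$ in Theorem 1(ii) is thus the best one independent of $n$.

## 6 Conclusions and Future Work

Exactness of the MPEC penalty follows from the single chain (4). The only property of the sign vector that matters is $s^Tx\ge x^Tx$, and on a polytope with binary vertices a feasible vector with this property always exists. The unrestricted statement in [1] is false, but it holds in full for quadratic objectives on such polytopes.

It would be useful to estimate $\kappa$ for relaxations with fractional vertices, such as knapsack polytopes. We have not examined the algorithmic convergence claims of [1], which need a separate analysis in view of Example 2.
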